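\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\hl}{\hat{\lambda}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Inexact Fast Alternating Minimization without Error Accumulation, with an Application to Distributed MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the complexity bounds of Pu, Jones and Zeilinger for the inexact alternating minimization algorithm (inexact AMA) and its accelerated variant (inexact FAMA). These bounds contain a sum over all past errors and diverge when the errors are merely bounded. We prove a bound for the last dual and primal iterates that contains only the errors of a final window of freely chosen length. It holds for all momentum coefficients in $[0,1]$, hence for both algorithms. Under Slater's condition, sufficiently small errors of size $\bar\eps$ then leave inexact FAMA with a dual gap $O(k^{-2}+\min\{k^2\bar\eps^2,\bar\eps^{2/3}\})$ at every iteration $k$, and we show that this error term is tight. We also determine exactly which tolerance sequences $\{\eps_k\}$ guarantee convergence of inexact FAMA under Slater's condition: those with $\eps_k\to0$ and $\liminf_k k^{-3/2}\sum_{p\le k}p\,\eps_p=0$. If the objectives grow at most quartically, $\eps_k\to0$ is enough, and the exponent four cannot be raised. The results apply to distributed MPC with inexact local solvers.
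\end{abstract}

\section{Introduction}

Splitting methods replace a large convex program by a sequence of small ones, which makes them natural tools for optimization over networks and for distributed model predictive control (MPC). This paper concerns Tseng's alternating minimization algorithm (AMA) \cite{tseng} and its accelerated variant FAMA \cite{goldstein}, which amounts to running FISTA \cite{fista} on the dual problem. In practice the small programs are solved only to some tolerance, and one needs to know how the resulting errors propagate.

In \cite{pu}, Pu, Jones and Zeilinger answered this question with two complexity bounds, Theorem~III.5 for inexact AMA and Theorem~III.14 for inexact FAMA (see also \cite{pu14}), both obtained from \cite{schmidt}. Let $\tau$ be the step size, $R_0$ the initial distance to a dual solution and $\eps_p$ the size of the error at iteration $p$. When only the first subproblem is inexact, the accelerated bound on the dual gap has the form
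\begin{equation}\label{eq:old}
\frac{2}{\tau(k+1)^2}\,(R_0+2\tau\Gamma_k)^2,\qquad \Gamma_k:=\sum_{p=1}^k p\,\eps_p .
\end{equation}
Errors in the second subproblem enter through their square roots and require a Lipschitz dual term. The bound (\ref{eq:old}) tends to zero only if $\Gamma_k=o(k)$, and it grows like $k^2$ for constant errors, as noted in \cite[Remark~III.19]{pu}.

Other analyses of inexact acceleration share this feature. In \cite{villa}, \cite{aujol} and \cite{salzo}, rates and convergence of the iterates are derived from weighted sums of all errors. In \cite{liu}, performance estimation gives refined cumulative bounds. In \cite{devolder}, a trade-off between rate and accumulation is shown to be unavoidable for a different oracle model. Accumulation can be prevented by changing the method, either by keeping an auxiliary sequence in a known compact set \cite{daspremont} or by stopping early \cite{vasin}. For the unmodified constant-step method, the recent survey \cite{berahas} regards a guarantee under non-diminishing errors as unclear, and points out that the available bound accumulates even for bounded level sets. The continuous-time model of the method can in fact be destabilized by arbitrarily small perturbations \cite{poveda}.

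The discrete method, however, has a damping that this model lacks. It was identified in \cite{shi}, and it yields linear convergence of exact FISTA on strongly convex problems \cite{li}. We quantify this damping without strong convexity of the dual, and show that it erases old errors. Our contributions are as follows.

\begin{itemize}
\item We prove a last-iterate bound with finite memory for inexact AMA, inexact FAMA and every other momentum sequence in $[0,1]$ (Theorem~\ref{th:main}). It covers the dual gap, the primal error and the constraint violation, and needs no Lipschitz dual term.
\item Under Slater's condition, we show that the effect of small bounded errors on inexact FAMA saturates at order $\bar\eps^{2/3}$ (Theorem~\ref{th:bounded}), and we give a matching lower bound (Proposition~\ref{pr:lower}). For real-valued objectives, as in \cite[Problem~III.1]{pu}, Slater's condition holds automatically.
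\item We give a necessary and sufficient condition on the tolerances for convergence of inexact FAMA on all problems satisfying Slater's condition (Theorem~\ref{th:iff}). It admits all square-summable sequences and all sequences of order $o(k^{-1/2})$. For objectives of polynomial growth we find the sharp, smaller, decay exponent.
\item We apply the results to distributed optimization with inexact local solutions.
\end{itemize}

The results describe the algorithms of \cite{pu} as they stand. The modified schemes of \cite{daspremont} and \cite{vasin} use more information and reach a gap of order $\bar\eps$, which by Proposition~\ref{pr:lower} inexact FAMA cannot maintain. Without momentum, the absence of accumulation on bounded sets is well known \cite{devolder}. What is new is that it persists when the momentum tends to one. Numerical constants have not been optimized.

\section{Preliminaries}

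\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $f^\star$ for the conjugate of $f$, and $\prox_\psi(w)=\argmin_u\{\psi(u)+\frac12\|u-w\|^2\}$. The map $\prox_\psi$ is nonexpansive, and $u=\prox_\psi(w)$ exactly when $w-u\in\partial\psi(u)$. A convex function $\phi$ with $L$-Lipschitz gradient satisfies \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:interp}
\phi(u)\ge\phi(w)+\langle\nabla\phi(w),u-w\rangle+\tfrac{1}{2L}\|\nabla\phi(u)-\nabla\phi(w)\|^2 .
\end{equation}
If $f$ is closed and strongly convex with modulus $\sigma_f$, then $\nabla f^\star$ is $\sigma_f^{-1}$-Lipschitz.

\subsection{The Proximal-Gradient Step}
Let $\Phi=\phi+\psi$, where $\phi$ is convex with $1$-Lipschitz gradient and $\psi$ is closed, proper and convex. Put $Tw=\prox_\psi(w-\nabla\phi(w))$. We need the usual descent inequality with two terms that are often discarded. Refinements of this kind are known, see e.g. \cite{chen}.

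\begin{lemma}\label{le:step}
Let $u^+=Tw$ and $\xi=w-u^+-\nabla\phi(w)+\nabla\phi(u^+)$. Then $\xi\in\partial\Phi(u^+)$, and for every $u$
\begin{equation}\label{eq:step}
2\Phi(u^+)+\|u^+-u\|^2+\|\xi\|^2+\|\nabla\phi(w)-\nabla\phi(u)\|^2\le 2\Phi(u)+\|w-u\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $G=w-u^+$. Then $G-\nabla\phi(w)\in\partial\psi(u^+)$, which gives the first claim. Add this subgradient inequality at $u$ to (\ref{eq:interp}) for the pairs $(u,w)$ and $(w,u^+)$. Since $\nabla\phi(w)-\nabla\phi(u^+)=G-\xi$, the sum is
\[
\Phi(u)-\Phi(u^+)\ge\langle G,u-u^+\rangle-\tfrac12\|G\|^2+\tfrac12\|\xi\|^2+\tfrac12\|\nabla\phi(w)-\nabla\phi(u)\|^2 .
\]
The first two terms on the right equal $\frac12\|u-u^+\|^2-\frac12\|u-w\|^2$.
\end{IEEEproof}

\section{Inexact AMA and its accelerated variant}

\begin{problem}\label{pb:main}
Minimize $f(x)+g(z)$ subject to $Ax+Bz=c$.
\end{problem}

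The dual function is $D=-\Phi$, where $\Phi=\phi+\psi$, $\phi(\lambda)=f^\star(A^T\lambda)$ and $\psi(\lambda)=g^\star(B^T\lambda)-c^T\lambda$. Algorithm~\ref{al:main} is inexact AMA for $\beta_k=0$ and inexact FAMA for $\beta_k=\frac{k-1}{k+2}$.

\begin{algorithm}
\caption{Inexact alternating minimization with momentum}\label{al:main}
\begin{algorithmic}
\REQUIRE $\hl^0=\lambda^0$, $\tau>0$ and $\beta_k\in[0,1]$
\FOR{$k=1,2,\dots$}
\STATE 1: $\tilde x^k=\argmin_x\{f(x)-\langle\hl^{k-1},Ax\rangle\}+\delta^k$
\STATE 2: $\tilde z^k=\argmin_z\{g(z)-\langle\hl^{k-1},Bz\rangle+\frac\tau2\|c-A\tilde x^k-Bz\|^2\}+\theta^k$
\STATE 3: $\lambda^k=\hl^{k-1}+\tau(c-A\tilde x^k-B\tilde z^k)$
\STATE 4: $\hl^k=\lambda^k+\beta_k(\lambda^k-\lambda^{k-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:basic}
\begin{itemize}
\item $f$ and $g$ are closed, proper and convex, and $f$ is strongly convex with modulus $\sigma_f\ge\tau\|A\|^2$.
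\item The minimum in Step~2 is attained for all data, and $D$ attains a finite maximum at a point $\ls$.
\item The errors obey tolerances $\|A\delta^k\|+\|B\theta^k\|\le\eps_k$.
\end{itemize}
\end{assumption}

We set $\eps_p=0$ for $p\le0$, $R_0=\|\lambda^0-\ls\|$ and $x(\lambda)=\nabla f^\star(A^T\lambda)$. Let $(x^k,z^k,\mu^k)$ be what Steps~1--3 would return from the actual point $\hl^{k-1}$ if $\delta^k$ and $\theta^k$ were zero, and let $\mu^0=\lambda^0$.

Replacing $(A,B,c,\lambda,\eps_k)$ by $(\sqrt\tau A,\sqrt\tau B,\sqrt\tau c,\lambda/\sqrt\tau,\sqrt\tau\eps_k)$ changes the step size to one, and preserves the primal iterates and the dual values. \emph{All proofs are therefore written for $\tau=1$}. Then $\nabla\phi=Ax(\cdot)$ is $1$-Lipschitz and Lemma~\ref{le:step} applies. The next lemma is the duality of \cite{tseng} and \cite{pu}, with the errors kept as distances.

\begin{lemma}\label{le:dual}
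Let Assumption~\ref{as:basic} hold and $\tau=1$. Then $\mu^k=T\hl^{k-1}$ and $\|\lambda^k-\mu^k\|\le\eps_k$. Moreover, $x^\star:=x(\ls)$ is the optimal $x$ in Problem~\ref{pb:main}.
\end{lemma}
\begin{IEEEproof}
Let $z=\tilde z^k-\theta^k$ and $\nu=\lambda^k+B\theta^k$. Optimality in Step~2 reads $B^T\nu\in\partial g(z)$, so $Bz-c\in\partial\psi(\nu)$. As $\nu+Bz-c=\hl^{k-1}-A\tilde x^k$, we get
\begin{equation}\label{eq:dual}
\lambda^k=\prox_\psi\big(\hl^{k-1}-\nabla\phi(\hl^{k-1})-A\delta^k\big)-B\theta^k .
\end{equation}
This proves the first two claims. Since $T\ls=\ls$, an exact step from $\ls$ returns a feasible pair that minimizes the Lagrangian at $\ls$, and such a pair is optimal.
\end{IEEEproof}

We measure accuracy by
\[
W_k=\max\Big\{D(\ls)-D(\mu^k),\ \frac{\sigma_f}{4}\|x^{k+1}-x^\star\|^2,\ \frac\tau8\|Ax^{k+1}+Bz^{k+1}-c\|^2\Big\}.
\]
The gap is taken at $\mu^k$ because $D(\lambda^k)$ can be $-\infty$ when $\theta^k\ne0$. The computed quantities differ from these only by the current error: $\|\lambda^k-\mu^k\|\le\tau\eps_k$, $\tilde x^k=x^k+\delta^k$, and the two constraint residuals differ by at most $\eps_k$.

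The following notation is used throughout, with $\tau=1$. Let $e^k=\lambda^k-\mu^k$, $n_0=0$, and for $k\ge1$
\[
F_k=\Phi(\mu^k)-\Phi(\ls),\quad v_k=\mu^k-\mu^{k-1},\quad y_k=\sqrt{2F_k+\|v_k\|^2},\quad n_k=(1+\beta_k)e^k-\beta_ke^{k-1}.
\]
Thus $\hl^k=\mu^k+\beta_kv_k+n_k$ and $\|n_k\|\le2\eps_k+\eps_{k-1}$. The number $y_k^2/2$ is the mechanical energy familiar from inertial methods, see e.g. \cite{chambolle}. Let $\xi_k\in\partial\Phi(\mu^k)$ be given by Lemma~\ref{le:step} with $w=\hl^{k-1}$, and put
\[
h_k=\nabla\phi(\mu^k)-\nabla\phi(\ls),\quad b_k=\nabla\phi(\hl^k)-\nabla\phi(\mu^k),\quad d_k^2=\|\xi_{k+1}\|^2+\|b_k\|^2+(1-\beta_k)^2\|v_k\|^2 .
\]

\begin{lemma}\label{le:energy}
Let Assumption~\ref{as:basic} hold and $\tau=1$. For $k\ge1$,
\begin{equation}\label{eq:energy}
y_{k+1}^2+d_k^2\le(y_k+\|n_k\|)^2,\qquad \|h_k\|^2\le2F_k,\qquad \sqrt{2W_k}\le y_k+\|n_k\| .
\end{equation}
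\end{lemma}
\begin{IEEEproof}
Inequality (\ref{eq:step}) with $w=\hl^k$ and $u=\mu^k$ gives
\[
y_{k+1}^2+d_k^2\le2F_k+\|\beta_kv_k+n_k\|^2+(1-\beta_k)^2\|v_k\|^2 .
\]
The first claim follows from the triangle inequality and $\beta_k^2+(1-\beta_k)^2\le1$. By (\ref{eq:interp}) for $f^\star$ and by $-\nabla\phi(\ls)\in\partial\psi(\ls)$, we have $\|h_k\|^2\le\sigma_f\|x(\mu^k)-x^\star\|^2\le2F_k$. Since $x(\cdot)$ is $\sigma_f^{-1/2}$-Lipschitz,
\[
\sqrt{\sigma_f}\,\|x^{k+1}-x^\star\|\le\sqrt{2F_k}+\|v_k\|+\|n_k\|\le\sqrt2\,(y_k+\|n_k\|).
\]
Finally, the residual in $W_k$ has norm $\|\hl^k-\mu^{k+1}\|\le\|v_k\|+\|n_k\|+\|v_{k+1}\|\le2(y_k+\|n_k\|)$.
\end{IEEEproof}

\subsection{Cumulative complexity bounds}

We first recover the two bounds of \cite{pu} for the points $\mu^k$, with linear dependence on $\theta^k$ and without a Lipschitz constant for $\psi$. The argument is the standard one \cite{fista}, \cite{schmidt}.

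\begin{proposition}\label{pr:cum}
Let Assumption~\ref{as:basic} hold. Inexact AMA satisfies
\[
D(\ls)-D\Big(\frac1k\sum_{p=1}^k\mu^p\Big)\le\frac1{2\tau k}\Big(R_0+\tau\sum_{p<k}\eps_p\Big)^2 .
\]
For inexact FAMA, $D(\ls)-D(\mu^k)$ is at most (\ref{eq:old}), and, when $\tau=1$,
\begin{equation}\label{eq:cum}
y_k+\|n_k\|\le\frac{4(R_0+2\Gamma_k)}{k+1}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
For AMA let $V_k^2=2\sum_{p=1}^kF_p+\|\mu^k-\ls\|^2$. Inequality (\ref{eq:step}) with $u=\ls$ gives $V_1\le R_0$ and $V_{k+1}\le V_k+\eps_k$. Convexity of $\Phi$ gives the claim.

For FAMA let $t_k=(k+1)/2$, so that $\beta_k=(t_k-1)/t_{k+1}$. Put $\zeta_k=\mu^{k-1}-\ls+t_kv_k$ and $V_k^2=2t_k^2F_k+\|\zeta_k\|^2$. Again $V_1\le R_0$. Apply (\ref{eq:step}) with $w=\hl^k$ and $u=\mu^k+(\ls-\mu^k)/t_{k+1}$, and multiply by $t_{k+1}^2$. Convexity and $t_{k+1}(t_{k+1}-1)\le t_k^2$ give
\[
V_{k+1}^2\le2t_k^2F_k+\|\zeta_k+t_{k+1}n_k\|^2\le(V_k+t_{k+1}\|n_k\|)^2 .
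\]
Since $t_{k+1}\|n_k\|\le\frac{2k+1}2\eps_k+\frac{k-1}2\eps_{k-1}$, we obtain $V_k+t_{k+1}\|n_k\|\le R_0+2\Gamma_k$, which implies (\ref{eq:old}). The vector $\mu^k-\ls$ is a convex combination of $\zeta_k$ and $\mu^{k-1}-\ls$, so by induction its norm is at most $R_0+2\Gamma_k$. Now (\ref{eq:cum}) follows from $t_ky_k\le V_k+\|\mu^{k-1}-\ls\|$.
\end{IEEEproof}

\subsection{A complexity bound with finite memory}

By (\ref{eq:energy}), $d_k^2$ measures the energy lost in one step. A trajectory that stays in a ball and has much energy must either be high on the objective or keep turning, and both cost energy. The next lemma makes this precise. It uses a position--momentum product, as in the classical virial theorem. Write $N(a,m)=\sum_{j=a}^{a+m-1}\|n_j\|$.

\begin{lemma}\label{le:window}
Let Assumption~\ref{as:basic} hold, $\tau=1$, $a,m\ge1$ and $Y\ge y_a+N(a,m)$. Then $y_j\le Y$ for $a\le j\le a+m$. If also $\|\mu^j-\ls\|\le R$ for these $j$, then
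\begin{equation}\label{eq:window}
\frac1m\sum_{j=a+1}^{a+m}y_j^2\le\frac{13RY}{\sqrt m},\qquad y_{a+m}\le N(a,m)+\Big(\frac{13RY}{\sqrt m}\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:energy}), the quantity $(y_j^2+\sum_{i=a}^{j-1}d_i^2)^{1/2}$ grows by at most $\|n_j\|$ from $j$ to $j+1$. Hence $y_j\le Y$ on the window, and $\sum_{j=a}^{a+m-1}d_j^2\le Y^2$.

Let $P_j=v_j-h_j$ and $Q_j=\langle P_j,\mu^j-\ls\rangle$. By (\ref{eq:energy}), $|Q_j|\le\sqrt2Ry_j$. The definition of $\xi_{j+1}$ says that $\hl^j-\mu^{j+1}=\xi_{j+1}+b_j+h_j-h_{j+1}$. The left side also equals $\beta_jv_j+n_j-v_{j+1}$. Therefore
\[
P_{j+1}-P_j=n_j-(1-\beta_j)v_j-b_j-\xi_{j+1}.
\]
Convexity gives $F_{j+1}\le R\|\xi_{j+1}\|$, so
\[
\langle P_{j+1},v_{j+1}\rangle\ge\tfrac12\|v_{j+1}\|^2-\tfrac12\|h_{j+1}\|^2\ge\tfrac12y_{j+1}^2-2F_{j+1}\ge\tfrac12y_{j+1}^2-2R\|\xi_{j+1}\| .
\]
Insert both relations into $Q_{j+1}-Q_j=\langle P_{j+1},v_{j+1}\rangle+\langle P_{j+1}-P_j,\mu^j-\ls\rangle$. Since $3\|\xi_{j+1}\|+\|b_j\|+(1-\beta_j)\|v_j\|\le\sqrt{11}\,d_j$, we get
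\[
\tfrac12y_{j+1}^2\le Q_{j+1}-Q_j+R\big(\sqrt{11}\,d_j+\|n_j\|\big).
\]
Summation and the Cauchy--Schwarz inequality yield
\[
\frac12\sum_{j=a+1}^{a+m}y_j^2\le R\big(\sqrt2\,y_{a+m}+\sqrt2\,y_a+N(a,m)+\sqrt{11m}\,Y\big)\le(2\sqrt2+\sqrt{11})RY\sqrt m .
\]
This proves the first inequality in (\ref{eq:window}). The second follows because $y_{a+m}\le y_j+N(a,m)$ for every $j$ in the window.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:basic} hold, and run Algorithm~\ref{al:main} with any coefficients $\beta_k\in[0,1]$. If $\|\mu^p-\ls\|\le R$ for $0\le p\le k$, then for every integer $m$ with $1\le m\le k$
\begin{equation}\label{eq:main}
W_k\le\frac1{2\tau}\Big(\frac{30R}{\sqrt m}+6\tau\sum_{p=k-m-1}^{k}\eps_p\Big)^2 .
\end{equation}
In particular, $W_k\to0$ whenever $\{\mu^k\}$ is bounded and $\eps_k\to0$.
\end{theorem}
\begin{IEEEproof}
We show by induction on $m$ that
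\begin{equation}\label{eq:ind}
y_j\le30R/\sqrt m+2N(j-m,m)\qquad(m\le j\le k).
\end{equation}
Inequality (\ref{eq:step}) with $u=\ls$ and the triangle inequality give
\begin{equation}\label{eq:crude}
y_j\le\|\hl^{j-1}-\ls\|+\|\mu^{j-1}-\ls\|\le4R+\|n_{j-1}\| .
\end{equation}
This proves (\ref{eq:ind}) for $m\le56$. For $m\ge57$ let $m_1=\lceil m/2\rceil$, $m_2=m-m_1\ge0.49m$, $a=j-m_2$ and $Y=y_a+N(a,m_2)$. By (\ref{eq:window}) and $\sqrt{XY}\le Y/3+3X/4$,
\[
y_j\le\tfrac13y_a+\tfrac43N(a,m_2)+14R/\sqrt m .
\]
By the induction hypothesis, $y_a\le30\sqrt2R/\sqrt m+2N(j-m,m_1)$. As $10\sqrt2+14<30$, (\ref{eq:ind}) follows.

Now (\ref{eq:main}) is a consequence of (\ref{eq:ind}), (\ref{eq:energy}) and $\|n_p\|\le2\eps_p+\eps_{p-1}$. For the last claim, let $k\to\infty$ with $m$ fixed, and then let $m\to\infty$.
\end{IEEEproof}

\begin{remark}
Only the iterates have to lie in the ball. The bound of \cite{vasin} involves also the radius of the auxiliary sequence $\zeta_k$, which is of order $k\|v_k\|$ and can be unbounded along a bounded run. If $g$ is Lipschitz and $B$ has full row rank, then $\dom\psi$ is bounded and $R$ is known in advance. In the next two subsections we derive $R$ from the problem data in general.
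\end{remark}

\subsection{Inexact AMA and inexact FAMA with bounded errors}

Let $\mathcal K=A\dom f+B\dom g-c$, and let $\mathcal S$ be the linear span of $\mathcal K$.

\begin{assumption}\label{as:slater}
\begin{itemize}
\item The origin lies in the relative interior of $\mathcal K$ (Slater's condition).
\item $A\tilde x^k+B\tilde z^k-c\in\mathcal S$ for all $k$.
\end{itemize}
\end{assumption}

The second item holds if $\mathcal S$ is the whole space, or if $\tilde x^k\in\dom f$ and $\tilde z^k\in\dom g$. For real-valued $f$ and $g$, both items follow from Assumption~\ref{as:basic}.

All the dual iterates now lie in $\lambda^0+\mathcal S$. Since $D$ is constant along $\mathcal S^\perp$, we take $\ls$ in this affine space as well. For $\Delta>0$ define
\begin{gather*}
r(\Delta)=\sup\{\|\lambda-\ls\| :\ \lambda\in\lambda^0+\mathcal S,\ D(\ls)-D(\lambda)\le\Delta\},\\
m_\Delta=1+\Big\lfloor\frac{1352\,r(\Delta)^2}{\tau\Delta}\Big\rfloor,\qquad \eps_{\max}(\Delta)=\frac{\sqrt{\Delta/\tau}}{9m_\Delta}.
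\end{gather*}
We say that the problem has \emph{growth} $q\in[2,\infty)$ if $f(x)+g(z)\le C(1+\|x\|+\|z\|)^q$ for some $C$ and all $x,z$. By convention, every problem has growth $q=\infty$.

\begin{lemma}\label{le:radius}
Let Assumptions~\ref{as:basic} and \ref{as:slater} hold, with growth $q\in[2,\infty]$. There is a constant $C_0$ such that $r(\Delta)\le C_0\Delta^{1-1/q}$ for all $\Delta\ge1$. In particular, $r$ is finite and $\eps_{\max}$ is positive everywhere.
\end{lemma}

The proof is given in Section~\ref{ap:radius}. Errors below $\eps_{\max}(\Delta)$ cannot drive the iterates out of the corresponding level set.

\begin{lemma}\label{le:trap}
Let Assumptions~\ref{as:basic} and \ref{as:slater} hold, $\tau=1$ and $a\ge1$. If $y_a^2\le\Delta$ and $\eps_p\le\eps_{\max}(\Delta)$ for all $p\ge a-1$, then $\|\mu^j-\ls\|\le r(\Delta)$ for all $j\ge a$.
\end{lemma}
\begin{IEEEproof}
Let $Y=\sqrt{2\Delta}$. Then $y_a\le3Y/4$ and $N(a,m_\Delta)\le\sqrt\Delta/3\le Y/4$. By Lemma~\ref{le:window}, $F_j\le\Delta$ for $a\le j\le a+m_\Delta$, so (\ref{eq:window}) holds with $R=r(\Delta)$. Since $\sqrt{m_\Delta}\ge52\,r(\Delta)/Y$, we get $y_{a+m_\Delta}\le Y/4+Y/2=3Y/4$. The argument can thus be repeated on each following window.
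\end{IEEEproof}

\begin{theorem}\label{th:bounded}
Let Assumptions~\ref{as:basic} and \ref{as:slater} hold. Choose $\Delta>0$ with $\Delta\ge\min\{2(D(\ls)-D(\lambda^0)),\,4R_0^2/\tau\}$. Suppose that $\eps_k\le\bar\eps$ for all $k$, where $0<\bar\eps\le\eps_{\max}(\Delta)$, and put $R=\max\{R_0,r(\Delta),\tau\bar\eps\}$. Then inexact FAMA satisfies, for every $k\ge1$,
\begin{equation}\label{eq:bounded}
W_k\le\frac1{2\tau}\Big(\frac{4R_0}{k+1}+54\min\big\{\tau\bar\eps k,\ (\tau\bar\eps R^2)^{1/3}\big\}\Big)^2 .
\end{equation}
For $k\ge(R/(\tau\bar\eps))^{2/3}$, the same bound holds for inexact AMA and for any coefficients $\beta_k\in[0,1]$.
\end{theorem}
\begin{IEEEproof}
Inequality (\ref{eq:step}) with $u=w=\lambda^0$ gives $y_1^2\le2(D(\ls)-D(\lambda^0))$, and (\ref{eq:crude}) gives $y_1\le2R_0$. So $y_1^2\le\Delta$, and by Lemma~\ref{le:trap} all $\mu^j$ lie within distance $R$ of $\ls$.

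Let $\nu=(R/\bar\eps)^{2/3}\ge1$, so that $R/\sqrt\nu=\bar\eps\nu=(\bar\eps R^2)^{1/3}$. If $k\ge\nu$, use (\ref{eq:main}) with $m=\lceil\nu\rceil$. The sum has $m+2\le4\nu$ terms, and hence $\sqrt{2W_k}\le54\bar\eps\nu$. If $k<\nu$, then (\ref{eq:cum}) gives $\sqrt{2W_k}\le4R_0/(k+1)+4\bar\eps k$.
\end{IEEEproof}

\begin{remark}\label{re:quartic}
By Lemma~\ref{le:radius}, $\eps_{\max}(\Delta)\ge c_1\Delta^{2/q-1/2}$ for $\Delta\ge1$ and some $c_1>0$. For growth $q<4$, Theorem~\ref{th:bounded} therefore covers bounded errors of any size, by taking $\Delta$ large. For $q\ge4$ some restriction on $\bar\eps$ is needed, see Proposition~\ref{pr:spiral}.
\end{remark}

\subsection{Necessary and sufficient conditions on the errors}

\begin{theorem}\label{th:iff}
For $q\in[4,\infty)$ let $\alpha=\frac{q-4}{2q-4}$, and for $q=\infty$ let $\alpha=\frac12$. Consider inexact FAMA and the condition
\begin{equation}\label{eq:cond}
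\eps_k\to0\qquad\text{and}\qquad\liminf_{k\to\infty}\ k^{\alpha-2}\sum_{p=1}^kp\,\eps_p=0 .
\end{equation}
\begin{itemize}
\item[(i)] If Assumptions~\ref{as:basic} and \ref{as:slater} hold with growth $q$, and (\ref{eq:cond}) holds, then $\{\mu^k\}$ is bounded and $W_k\to0$. For $q=4$, condition (\ref{eq:cond}) reduces to $\eps_k\to0$.
\item[(ii)] Let $\{\eps_k\}$ violate (\ref{eq:cond}) with $\alpha=\frac12$. Then there are a problem in $\mathbb R^2$, a starting point and errors, satisfying Assumptions~\ref{as:basic} and \ref{as:slater} with these tolerances, for which $x^k\not\to x^\star$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Part (ii) is proved in Section~\ref{ap:nec}. For (i), by Theorem~\ref{th:main} it suffices to show that $\{\mu^k\}$ is bounded.

Let $q=4$. By Remark~\ref{re:quartic}, $\eps_{\max}(\Delta)\ge c_1$ for all $\Delta\ge1$. Choose $a$ with $\eps_p\le c_1$ for $p\ge a-1$, and apply Lemma~\ref{le:trap} with $\Delta=\max\{1,y_a^2\}$. Note also that $\eps_k\to0$ implies $k^{-2}\Gamma_k\to0$.

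Let $q>4$, so that $\alpha>0$. We show that $y_a\le1$ for arbitrarily large $a$. Since $\eps_k\to0$, Lemma~\ref{le:trap} with $\Delta=1$ then completes the proof. Fix an even integer $\ell$ with $\ell^\alpha\ge3$, and $\eta\in(0,1)$ with $26C_0\eta^{1-2/q}\le\ell^{-2}$. Call a pair $(a,m)$ \emph{good} if $m$ is a power of $\ell$ and
\[
y_a+N(a,m)\le\eta\,m^{1-\alpha}.
\]

There are good pairs with arbitrarily large $a$. Indeed, let $k\to\infty$ along a sequence with $\Gamma_k=o(k^{2-\alpha})$, and let $m$ be the largest power of $\ell$ with $2m\le k$. By (\ref{eq:cum}), $y_m\le4(R_0+2\Gamma_k)/m$. Also $N(m,m)\le3\Gamma_k/(m-1)$. As $k<2\ell m$, both are $o(m^{1-\alpha})$, so $(m,m)$ is eventually good.

Now let $(a,m)$ be good with $Y:=\eta m^{1-\alpha}\ge1$. Then $m\ge\ell$. Since $(1-\alpha)(1-2/q)=\frac12$, Lemma~\ref{le:window} applies with
\[
R=r(Y^2)\le C_0Y^{2-2/q}=C_0\eta^{1-2/q}\,Y\sqrt m .
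\]
By (\ref{eq:window}), the mean of $y_{a'}^2$ over $a'\in\{a+1,\dots,a+m/2\}$ is at most $26C_0\eta^{1-2/q}Y^2$. So the mean of $y_{a'}$ is at most $Y/\ell$. The mean of $N(a',m/\ell)$ over the same $a'$ is at most $2Y/\ell$, because these sums contain only terms of $N(a,m)$, and each term occurs in at most $m/\ell$ of them. Hence some $a'>a$ satisfies
\[
y_{a'}+N(a',m/\ell)\le3Y/\ell\le\eta\,(m/\ell)^{1-\alpha},
\]
that is, $(a',m/\ell)$ is good. Repeating this step until $\eta m^{1-\alpha}<1$, we reach an index $a''\ge a$ with $y_{a''}\le1$.
\end{IEEEproof}

Condition (\ref{eq:cond}) holds if $\eps_k=o(k^{-\alpha})$. It also holds if $\sum_k\eps_k^2<\infty$, by the Cauchy--Schwarz inequality applied to a tail of the sum. Polynomial tolerances give a rate.

\begin{corollary}\label{co:rate}
Let Assumptions~\ref{as:basic} and \ref{as:slater} hold with growth $q\in[4,\infty]$. If $\eps_k=O(k^{-s})$ with $\alpha<s\le3/2$, then inexact FAMA satisfies $W_k=O(k^{-2s/3})$.
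\end{corollary}
\begin{IEEEproof}
The iterates are bounded by Theorem~\ref{th:iff}. Use (\ref{eq:main}) with $m=\lceil k^{2s/3}/2\rceil$.
\end{IEEEproof}

For comparison, (\ref{eq:old}) gives $O(k^{2-2s})$. This is weaker for every $s<3/2$, and does not tend to zero for $s\le1$.

\begin{remark}\label{re:ama}
For inexact AMA, $\eps_k\to0$ suffices under Assumptions~\ref{as:basic} and \ref{as:slater}, by a standard argument. Here (\ref{eq:step}) gives $2F_{k+1}+\|\xi_{k+1}\|^2\le2F_k+\eps_k^2$. By convexity, $F_{k+1}\ge1$ forces $r(1)\|\xi_{k+1}\|\ge1$. So $F_{k+1}\le\max\{F_k,1\}$ for large $k$, and Theorem~\ref{th:main} applies.
\end{remark}

\begin{remark}
Every composite problem $\min\phi+\psi$ is the dual of Problem~\ref{pb:main} with $f=\phi^\star$, $g=\psi^\star$, $A=B=I$ and $c=0$. Its level sets are bounded exactly when $0$ is interior to $\mathcal K$. Theorems~\ref{th:bounded} and \ref{th:iff} thus also describe inexact FISTA on problems with bounded level sets.
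\end{remark}

\section{Application to distributed optimization and distributed MPC}

Consider $M$ agents with real-valued strongly convex costs $f_i$ and closed convex constraint sets $\mathbb C_i$. The matrix $E_i$ selects the entries of a global variable $z$ that concern agent $i$ and its neighbours.

\begin{problem}\label{pb:dist}
Minimize $\sum_{i=1}^Mf_i(x_i)$ subject to $x_i\in\mathbb C_i$ and $x_i=E_iz$ for $i=1,\dots,M$.
\end{problem}

Distributed MPC takes this form when $\mathbb C_i$ collects the local dynamics and the state and input constraints \cite[Section~IV-B]{pu}. It is Problem~\ref{pb:main} with $A=I$, $B=-[E_1^T,\dots,E_M^T]^T$, $c=0$, $g=0$ and the sets $\mathbb C_i$ included in $f$. Step~1 splits into local problems. Step~2 is an exact averaging among neighbours, so $\theta^k=0$.

\begin{corollary}
Suppose that some $\bar z$ has $E_i\bar z$ in the relative interior of $\mathbb C_i$ for every $i$. Let $\tau\le\min_i\sigma_{f_i}$, and let the local solvers return points $\tilde x_i^k\in\mathbb C_i$. Then distributed inexact FAMA has the following properties.
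\begin{itemize}
\item If $\eps_k=\|\delta^k\|$ satisfies (\ref{eq:cond}) with $\alpha=\frac12$, then $\tilde x^k\to x^\star$.
\item There are $\delta_0,C>0$, depending only on the problem, $\tau$ and $\lambda^0$, such that $\sup_k\|\delta^k\|\le\bar\delta\le\delta_0$ implies $\|\tilde x^k-x^\star\|\le C(k^{-1}+\bar\delta^{1/3})$ for all $k\ge2$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
The relative interior of $\mathcal K=\prod_i\mathbb C_i+\operatorname{range}B$ is the sum of the relative interiors of the two terms, so it contains $0$. In particular a dual solution exists. Step~2 is a least-squares problem and has a solution. Hence Assumptions~\ref{as:basic} and \ref{as:slater} hold. Apply Theorems~\ref{th:iff} and \ref{th:bounded}, with $\|\tilde x^{k+1}-x^\star\|\le2\sqrt{W_k/\sigma_f}+\|\delta^{k+1}\|$.
\end{IEEEproof}

A fixed, sufficiently small local tolerance is therefore safe however long the accelerated algorithm runs. No restart and no network-wide stopping test is needed.

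\section{Examples}

This section shows that the results for inexact FAMA are sharp. In all examples $\tau=1$, $c=0$, $x^\star=0$ and $\lambda^0=\ls=0$. We prescribe the sequence $\{\lambda^k\}$ and compute from (\ref{eq:dual}) the errors $\delta^k$ that produce it, with $\theta^k=0$.

The first example matches both regimes of the error term in (\ref{eq:bounded}).

\begin{proposition}\label{pr:lower}
Let $k\ge16$ and $0<\bar\eps\le R/64$. There are a scalar problem with real-valued objectives, $\sigma_f=1$ and $r(\Delta)\le R$ for all $\Delta$, and errors with $\eps_p\le\bar\eps$, such that
\[
|x^k-x^\star|\ \ge\ \sqrt{2(D(\ls)-D(\mu^k))}\ \ge\ \tfrac1{31}X,\qquad X:=\min\{\bar\eps k,(\bar\eps R^2)^{1/3}\}.
\]
\end{proposition}
\begin{IEEEproof}
Let $\omega_0=(\bar\eps/R)^{1/3}\le1/4$, and let $\omega$ be the smallest odd multiple of $\pi/(2k)$ with $\omega\ge\omega_0$. Then $\omega\le\omega_0+\pi/k<1/2$. Put $h=2-2\cos\omega$, so that $0.98\,\omega\le\sqrt h\le\omega$. Take $f(x)=x^2/2$, $A=\sqrt h$, $g(z)=R|z|$ and $B=1$. Then $\phi(\lambda)=h\lambda^2/2$, and $\psi$ is the indicator function of $[-R,R]$.

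Let $a=X/(15\omega)$. Since $X\le R\omega_0$, we have $a\le R$. Prescribe $\lambda^p=a\frac pk\sin(\omega p)$ for $p\le k$. By (\ref{eq:dual}), this run is produced by $-A\delta^{p+1}=\lambda^{p+1}-(1-h)\hl^p$. For $p=0$ this has modulus at most $a\omega/k$. For $1\le p<k$ it equals
\[
\big(\lambda^{p+1}-2\lambda^p\cos\omega+\lambda^{p-1}\big)+\big(1-(1-h)\beta_p\big)(\lambda^p-\lambda^{p-1}).
\]
The first bracket is $\frac{2a}k\sin\omega\cos(\omega p)$. Moreover $0\le1-(1-h)\beta_p\le\omega^2+\frac3{p+2}$ and $|\lambda^p-\lambda^{p-1}|\le2a\omega p/k$. Hence
\[
|A\delta^{p+1}|\le a\omega\Big(\frac8k+2\omega^2\Big)\le\frac X{15}\Big(\frac{11}k+4\omega_0^2\Big)\le\bar\eps .
\]
The first of these bounds is also at most $a/2$. As $|\lambda^k|=a$, we get $|\mu^k|\ge a/2$. Finally, $|x^k|=\sqrt h\,|\hl^{k-1}|\ge\sqrt h\,|\mu^k|=\sqrt{2F_k}\ge0.49\,a\omega\ge X/31$.
\end{IEEEproof}

The second example shows that the exponent $\alpha$ in Theorem~\ref{th:iff} is sharp for every finite $q$. In particular, vanishing errors do not suffice for any growth $q>4$.

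\begin{proposition}\label{pr:spiral}
For $4\le q<\infty$ there are a problem with growth $q$ and errors $\eps_k=O(k^{-\alpha})$ such that $\|x^k\|\to\infty$.
\end{proposition}
\begin{IEEEproof}
Identify $\mathbb R^2$ with the complex plane. Take $f(x)=\frac12|x|^2+\frac1q|x|^q$, $A=I$, $B=0$ and $g=0$. Let $a=\frac{q-1}{q-2}=\frac32-\alpha$. For $x=x(w)$ we have $Tw=w-x=|x|^{q-2}x$, so $T(u+|u|^{-1/a}u)=u$ for $u\neq0$.

Let $u(t)=t^a\exp(2i\sqrt t)$ and $\lambda^k=u(k)$. Then $T(\lambda^k+\lambda^k/k)=\lambda^k$. As $T$ is nonexpansive, the error needed at a step $k\ge2$ is at most
\[
\Big|\lambda^k+\frac{\lambda^k}k-\hl^{k-1}\Big|=\Big|\lambda^k-2\lambda^{k-1}+\lambda^{k-2}+\frac{\lambda^k}k+\frac3{k+1}(\lambda^{k-1}-\lambda^{k-2})\Big| .
\]
From $u'=(a/t+i/\sqrt t)u$ we see that $u'/t$, $u''+u/t$ and $u'''$ are all $O(t^{a-3/2})$. By Taylor's formula the error is $O(k^{-\alpha})$. Finally $|x^k|^{q-1}=|\mu^k|\to\infty$.
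\end{IEEEproof}

The last example shows that Slater's condition cannot be dropped. Without it, the requirement $\eps_k=o(1/k)$ suggested by (\ref{eq:old}) cannot be relaxed to $O(1/k)$.

\begin{proposition}
There are a scalar quadratic program satisfying Assumption~\ref{as:basic} and errors $\eps_k=O(1/k)$ such that $x^k\not\to x^\star$.
\end{proposition}
\begin{IEEEproof}
Let $f(x)=x^2/2$ on $x\ge0$, $A=1$, $B=0$ and $g=0$. Then $x(w)=\max\{w,0\}$ and $Tw=\min\{w,0\}$. For $K=1,2,4,\dots$ and $K\le k\le2K$, set $\lambda^k=-(k-K)^2(2K-k)/K^2\le0$. For $K<k<2K$, first differences are $O(1)$ and second differences are $O(1/k)$, so $|\lambda^{k+1}-T\hl^k|\le|\lambda^{k+1}-\hl^k|=O(1/k)$. For $k=K$ we have $\hl^K=-\beta_K\lambda^{K-1}\ge0$, so the error is $|\lambda^{K+1}|\le1/K$. But $x^{K+1}=\hl^K\to1$.
\end{IEEEproof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{le:radius}}\label{ap:radius}
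\begin{IEEEproof}
Let $\Pi(s)=\inf\{f(x)+g(z):Ax+Bz=c+s\}$. This function is convex, has domain $\mathcal K$, and satisfies $\Phi(\lambda)\ge\langle\lambda,s\rangle-\Pi(s)$. Let $\lambda\ne\ls$ belong to the set defining $r(\Delta)$. For $t>0$ take $s=t(\lambda-\ls)/\|\lambda-\ls\|\in\mathcal S$. Then
\[
\|\lambda-\ls\|\le\|\ls\|+\big(\Phi(\ls)+\Delta+\Pi(s)\big)/t .
\]
By Slater's condition, $\Pi$ is bounded above near $0$ in $\mathcal S$. A fixed small $t$ thus gives the claim for $q=\infty$. For finite $q$ we have $\mathcal S=\operatorname{range}[A\ B]$, and the minimum-norm solution of $Ax+Bz=c+s$ shows that $\Pi(s)\le C'(1+\|s\|)^q$ on $\mathcal S$. Now take $t=\Delta^{1/q}$. Finiteness of $r(\Delta)$ for $\Delta<1$ follows by monotonicity.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:iff}(ii)}\label{ap:nec}
\begin{IEEEproof}
Let $\tau=1$, $A=I$, $B=0$, $g=0$ and $c=0$. Let $f(x)=\|x\|^2$ on the disc $\|x\|\le\rho$ in $\mathbb R^2$, and $f=\infty$ outside it. The radius $\rho>0$ is chosen below. Both assumptions hold, with $x^\star=0$ and $\mathcal S=\mathbb R^2$. The point $x^k$ is the projection of $\hl^{k-1}/2$ onto the disc, and
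\[
\lambda^k=\hl^{k-1}-x^k+e^k,
\]
where $e^k=-\delta^k$ is any vector with $\|e^k\|\le\eps_k$. Note that $x^k$ is parallel to $\hl^{k-1}$ and that $\langle x^k,\hl^{k-1}\rangle\ge\rho\|\hl^{k-1}\|-\rho^2/2$.

If $x^k\to0$, then $\hl^k\to0$. Step~4 gives $\|\lambda^k\|\le\|\hl^k\|+\frac12\|\lambda^{k-1}\|$, so that $\lambda^k\to0$ and $e^k\to0$. When $\eps_k\not\to0$, any errors with $\|e^k\|=\eps_k$ therefore prevent convergence. From now on let $\eps_k\to0$ and $\liminf k^{-3/2}\Gamma_k>0$. We use the errors to increase both the energy and the angular momentum of the iterates.

\emph{Parameters.} Let $t_k=(k+1)/2$, $a_k=t_k\eps_k$ and $Z_k=Z_0+\sum_{j=1}^ka_j$. Since $a_k=o(k)$ and $Z_k\ge Z_0+\Gamma_k/2$, we can fix $Z_0>0$ and $c_0>0$ such that $Z_k\le2Z_{k-1}$ and $Z_k\ge c_0k^{3/2}$ for all $k\ge1$. Take $\|\lambda^0\|=Z_0$. Put $\gamma=1/200$ and $\kappa_k=\rho t_k^2(\eps_k+\rho)$. Choose $\rho$ so small that $\rho/c_0+\rho^2/c_0^2\le\gamma^2/3$. Then
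\begin{equation}\label{eq:loss}
\sum_{j=1}^k\kappa_j\le\rho kZ_k+\rho^2k^3\le\frac{\gamma^2}3Z_k^2\qquad(k\ge1).
\end{equation}

\emph{Change of variables.} Let
\[
\zeta_k=t_{k+1}\hl^k-(t_{k+1}-1)\lambda^k,\qquad S_k=t_kt_{k+1}\hl^k,\qquad w_k=t_k(e^k-x^k).
\]
Using $t_{k+1}\beta_k=t_k-1$ and $t_{k+1}-1=t_{k-1}$, the iteration becomes
\[
\zeta_k=\zeta_{k-1}+w_k,\qquad S_k=S_{k-1}+t_k\zeta_{k-1}+(t_k+t_{k-1})w_k,\qquad\zeta_0=\lambda^0 .
\]
Write $u\wedge v=\langle u^\perp,v\rangle$, where $u^\perp$ is $u$ rotated by a right angle. Define
\[
H_k=\rho\|S_k\|+\tfrac12\|\zeta_k\|^2,\qquad J_k=S_k\wedge\zeta_k .
\]
We have $\rho\|S_k\|\ge\langle x^k,S_k\rangle\ge\rho\|S_{k-1}\|+t_k\langle x^k,\zeta_{k-1}\rangle-3\kappa_k$ and $\frac12\|\zeta_k\|^2\ge\frac12\|\zeta_{k-1}\|^2+\langle w_k,\zeta_{k-1}\rangle$. Also $S_{k-1}\wedge x^k=0$. Hence
\[
H_k\ge H_{k-1}+t_k\langle e^k,\zeta_{k-1}\rangle-3\kappa_k,\qquad
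J_k=J_{k-1}+t_kS_{k-1}\wedge e^k-t_{k-1}\zeta_{k-1}\wedge w_k .
\]

\emph{Choice of the errors.} Let $\varsigma=\pm1$ satisfy $\varsigma J_{k-1}=|J_{k-1}|$, and set
\[
e^k=\frac{\eps_k}2\Big(\frac{\zeta_{k-1}}{\|\zeta_{k-1}\|}+\varsigma\frac{S_{k-1}^\perp}{\|S_{k-1}\|}\Big),
\]
omitting a term whose denominator is zero. The two vectors in the bracket have a nonnegative inner product. Therefore
\begin{align}
H_k&\ge H_{k-1}+\tfrac12a_k\|\zeta_{k-1}\|-3\kappa_k,\label{eq:H}\\
\rho|J_k|&\ge\rho|J_{k-1}|+\tfrac12a_k\,\rho\|S_{k-1}\|-\kappa_k\|\zeta_{k-1}\| .\label{eq:J}
\end{align}

\emph{Growth of the energy.} We claim that $H_k\ge\gamma^2Z_k^2$ for all $k$. This holds for $k=0$, since $H_0\ge Z_0^2/2$. Suppose that it holds for all indices below $k$, and let $Y^2=2\max_{j\le k}H_j$. Then $Y\ge Z_0$, $\|\zeta_j\|\le Y$ for $j\le k$, and $YH_k+\rho|J_k|\le Y^3$. Multiply (\ref{eq:H}) by $Y$, add (\ref{eq:J}), and sum over the steps $1,\dots,k$. Using $Y\|\zeta_j\|+\rho\|S_j\|\ge H_j$ and (\ref{eq:loss}), we get
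\[
YH_0+\frac12\sum_{j=1}^ka_jH_{j-1}\le Y^3+\frac43\gamma^2YZ_k^2 .
\]
Since $Z_j\le2Z_{j-1}$, we have $a_jZ_{j-1}^2\ge(Z_j^3-Z_{j-1}^3)/7$. So the left side is at least $\gamma^2Z_k^3/14$. If $Y\le2\gamma Z_k$, the right side would be at most $11\gamma^3Z_k^3<\gamma^2Z_k^3/14$. Thus $Y>2\gamma Z_k$. By (\ref{eq:H}) and (\ref{eq:loss}),
\[
H_k\ge\tfrac12Y^2-3\sum_{j=1}^k\kappa_j\ge\gamma^2Z_k^2,
\]
which proves the claim.

It follows that $H_k\ge\gamma^2c_0^2k^3$. If $x^k\to0$, then $\lambda^k$ and $\hl^k$ would be bounded, and so $H_k=O(k^2)$. Hence $x^k\not\to x^\star$.
\end{IEEEproof}

\end{document}
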